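# Scalar Alphabets That Match Spherical Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Block-scaled number formats store a direction as $n$ symbols from one scalar alphabet of size $q$. Zadeh and Constantinides proved that such product codes cover the sphere strictly worse than the best spherical codes with $q^n$ points, both in dimension two (for $q\ge3$) and in sufficiently high dimension.**

**This work shows that the gap vanishes when the dimension is fixed and the precision grows. For every $n\ge2$, alphabets are constructed whose worst-case angular error is $1+o(1)$ times that of an optimal spherical code. The optimal error is therefore asymptotic to $\pi/q^2$ in dimension two and to $(8\pi/\sqrt{27})^{1/2}q^{-3/2}$ in dimension three. The theorem also holds in dimensions where the thinnest Euclidean covering is unknown, because the construction can reproduce arbitrary periodic configurations.**

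**For $n\ge3$, it is further proven that every asymptotically optimal sequence of alphabets has a Gaussian limiting distribution after rescaling.**

## I. Introduction

A block format records the scale of a vector separately from its elements, so the elements only have to describe a direction. Zadeh and Constantinides [1] proposed judging a scalar alphabet by the largest angle between a unit vector and the nearest direction it represents. Let $w_{n,q}$ be the best such angle for $q$ symbols in dimension $n$. Let $\rho_{\rm sph}(n,q^n)$ be the best angle achievable by $q^n$ unconstrained directions.

The results of [1] separate these quantities in two settings. In the plane, $w_{2,q}\ge\pi/(q^2-1)>\rho_{\rm sph}(2,q^2)$ for $q\ge3$. For fixed $q$, strict separation also holds once $n$ is large.

One might expect the planar bound to improve by at least a constant factor, and a similar loss to occur in each dimension. An alphabet has only $q$ parameters with which to position $q^n$ points. To avoid a loss in dimension three, for example, it must arrange them in a nearly hexagonal pattern over almost all of the sphere.

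We show that no such improvement is possible. The contributions are as follows.

1. For every fixed $n\ge2$, a proof that
$$\lim_{q\to\infty}\frac{w_{n,q}}{\rho_{\rm sph}(n,q^n)}=1.$$
The limit is attained by sign-symmetric alphabets containing zero (Theorem 2).
2. A construction that makes a product code follow prescribed periodic patterns, with asymptotically no wasted codewords (Theorem 1).
3. For $n\ge3$, a proof that only asymptotically Gaussian alphabets attain the limit (Theorem 4).

## II. Background and Related Work

### A. Fine coverings of the sphere

When the caps are small, their optimal number is governed by the thinnest covering of Euclidean space. This principle goes back to Kershner [2] in the plane and was developed on manifolds by Gruber [3]. It supplies our lower bound. The new part of this work is the matching product code.

### B. Difference bases and universal sets

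Taking logarithms turns scaling into translation. A good alphabet then resembles an *$n$-universal set*, which contains a translate of every $n$-element set.

Building on Singer [4], Alon, Bukh and Sudakov [5] constructed such sets of size $O(M^{1-1/n})$ in every cyclic group of order $M$. For special values of $M$, their leading constant tends to one. For $n=2$, Li, Li and Luo [6] recently obtained leading constant one for all large $M$.

These results do not transfer to the line without loss. Leech [7] showed that difference bases for an interval exceed the counting bound by a constant factor. Kravitz [8] related the interval problem to autocorrelation integrals when each difference must be represented many times. Our passage from a density to a set is similar in spirit. Here, however, the multiplicity must be one, and the required spacing and shape of the local pattern vary over the sphere.

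### C. Induced matchings and additive encodings

Our construction gives each of many matchings its own auxiliary coordinates, and covers an exceptional set separately. Both devices appear in [6], whose lifting argument is adapted from work on covering codes.

The matchings are kept from interfering by discarding a sparse set of pairs. This follows the idea behind the nearly complete graphs of Alon, Moitra and Sudakov [9]. We implement it with sets that have a full difference set and a small sumset, a phenomenon studied by Haight [10].

Theorem 1 also resembles an additive randomized encoding [11], [12], in which a sum of separately chosen messages reveals a prescribed function of the inputs. No theorem from [5]–[12] is assumed below.

### D. Gaussian formats

NormalFloat [13] uses Gaussian quantiles because the data are modeled as Gaussian. The present objective involves no data distribution. The Gaussian arises from the geometry, through a characterization theorem of Letac [14].

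## III. Definitions

Throughout, $n\ge2$ is fixed, $\gamma:=1-1/n$, and constants in $O(\cdot)$ depend only on $n$. We write $[Y]=\{1,\dots,Y\}$, $\mathbf 1=(1,\dots,1)$ and $\mathbb T=\mathbb R/\mathbb Z$. The surface area of $\mathbb S^{n-1}$ is $\sigma$. An *increasing tuple* is an element $\mathbf y\in[Y]^n$ with $y_1<\dots<y_n$. An integer vector $v$ *avoids* $E\subset\mathbb Z$ if $v_k-v_l\notin E$ for all $k\ne l$.

**Definition 1** (Covering objectives [1]). For finite sets $C\subset\mathbb S^{n-1}$ and $A\subset\mathbb R$, let
$$\operatorname{covrad}(C):=\sup_{u\in\mathbb S^{n-1}}\min_{c\in C}\angle(u,c),\qquad \mathcal P_n(A):=\{x/\|x\|_2:x\in A^n\setminus\{0\}\}.$$
Put $F_n(A):=\operatorname{covrad}(\mathcal P_n(A))$, and
$$w_{n,q}:=\inf_{|A|=q}F_n(A),\qquad \rho_{\rm sph}(n,M):=\inf_{|C|=M}\operatorname{covrad}(C).$$

**Definition 2** (Euclidean covering constant). Let $\mathcal N(a)$ be the least number of unit balls covering a cube of side $a$ in $\mathbb R^{n-1}$, and set
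$$\vartheta:=\inf_{a>0}\mathcal N(a)/a^{n-1}.$$
This is the thinnest covering density of $\mathbb R^{n-1}$ divided by the volume of the unit ball. In particular, $\vartheta>0$.

**Definition 3** (Logarithmic coordinates). Let $V:=\{t\in\mathbb R^n:t_1=0\}$ and $V_{\mathbb Z}:=V\cap\mathbb Z^n$. The positive part of the sphere is parametrized by
$$\psi(t):=\frac{(e^{t_1},\dots,e^{t_n})}{\|(e^{t_1},\dots,e^{t_n})\|_2},\qquad t\in V.$$
Let $J(t)$ be the Jacobian of $\psi$, and put $\|\xi\|_t:=\|D\psi(t)\xi\|_2$ for $\xi\in V$.

With $u=\psi(t)$, differentiation gives $\|\xi\|_t^2=\sum u_k^2\xi_k^2-(\sum u_k^2\xi_k)^2$. Hence $\|\cdot\|_t$ is a Euclidean norm on $V$, and
$$\|\xi\|_t\le\|\xi\|_\infty.\tag{1}$$

## IV. A local lower bound

We first record the classical estimate in the local form needed later.

**Lemma 1** (Local covering numbers). *As $r\to0$, the following hold.*

(i) *A fixed parallelepiped $P$ in Euclidean $(n-1)$-space can be covered by at most $(\vartheta|P|+o(1))r^{1-n}$ balls of radius $r$.*

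(ii) *For a fixed open set $O\subset\mathbb S^{n-1}$, every code of covering radius at most $r$ has at least $(\vartheta|O|-o(1))r^{1-n}$ points in $O$.*

*Proof.* For (i), choose $a$ nearly attaining the infimum in Definition 2. Cover each cube of a grid of side $ar$ that meets $P$.

For (ii), fix $\varepsilon>0$. By Vitali's covering theorem, $O$ contains finitely many disjoint compact sets, of total area at least $(1-\varepsilon)|O|$, with the following property. Each is mapped onto a cube by a chart, defined on a neighborhood, that distorts distances by a factor at most $1+\varepsilon$.

For small $r$, a codeword within distance $r$ of one of these sets lies in $O$ and in the domain of its chart. It is not within distance $r$ of another such set. The images of these codewords cover the cube with radius $(1+\varepsilon)r$. A cube of side $a$ therefore accounts for at least $\vartheta\,(a/((1+\varepsilon)r))^{n-1}$ codewords. Sum over the cubes and let $\varepsilon\to0$. ∎

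Taking $O=\mathbb S^{n-1}$ and using $|\mathcal P_n(A)|\le|A|^n$ gives the benchmark.

**Corollary 1** (Spherical benchmark). *As $q\to\infty$,*
$$w_{n,q}\ge\rho_{\rm sph}(n,q^n)\ge(1-o(1))\,(\vartheta\sigma/q^n)^{1/(n-1)}.$$

## V. Prescribing the local pattern of a product code

In logarithmic coordinates, the alphabet will be a union of translates of sets $B_1,\dots,B_Y$. The next theorem makes each increasing tuple of these sets produce, locally, a chosen coset of $mV_{\mathbb Z}$.

**Theorem 1** (Prescribed local patterns). *Fix integers $Y\ge n$ and $m,\ell\ge1$, a real $\varepsilon>0$, and any map $\Pi$ from increasing tuples to $V_{\mathbb Z}$. There are an integer $N$ and an $N$-periodic set $E\subset\mathbb Z$ of density at most $\varepsilon$ with the following property.*

*For every sufficiently large multiple $H$ of $N$, there are sets $B_1,\dots,B_Y\subset\mathbb Z$ with*
$$|B_y|\le(1+\varepsilon)(H/m)^\gamma.$$
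*For each $v\in V_{\mathbb Z}$ avoiding $E$, there are $a,d\in V_{\mathbb Z}$ with $\|d-v/H\|_\infty\le1$ such that*
$$z-Hd\in B_{y_1}\times\dots\times B_{y_n}+\mathbb Z\mathbf 1$$
*whenever $\mathbf y$ is increasing, $z\in a+\Pi(\mathbf y)+mV_{\mathbb Z}$, and $\|z-v\|_\infty\le\ell$.*

*Proof.* See Appendix C.

A coset of $mV_{\mathbb Z}$ has $(H/m)^{n-1}$ elements modulo $H$, so the size bound allows asymptotically one codeword per point. The translation $a$ varies with $v$. It is the same for all $\mathbf y$, however, and so does not affect the covering radius of the combined pattern.

Theorem 1 excludes vectors only on account of the difference of two coordinates. Such vectors can be covered cheaply, as can directions with a small coordinate.

**Lemma 2** (Exceptional differences). *Let $0<\eta,\theta\le1$, and let $E\subset\mathbb Z$ be periodic with density at most $\eta$. For all sufficiently large $X$, there is a set $B\subset\mathbb Z$ of size $O((\eta\theta)^{1/n}X^\gamma)$ such that $B^n+\mathbb Z\mathbf 1$ contains every integer vector $v\in[0,X]^n$ with $v_k-v_l\in E\cap[-\theta X,\theta X]$ for some $k\ne l$.*

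**Lemma 3** (Small coordinates). *Let $0<\delta<1$. For all sufficiently small $r$, there is a set $A'\subset[0,\infty)$ of size $O(\delta^{1/n}r^{-\gamma})$ such that every nonnegative unit vector with a coordinate at most $\delta$ is within angle $r$ of $\mathcal P_n(A')$.*

*Proofs.* See Appendix A.

## VI. Asymptotic equivalence of product codes and spherical codes

To use Theorem 1, each part of the sphere must receive the correct number of cosets. The Gaussian density arranges this.

**Lemma 4** (Gaussian identity). *Let $f(x):=(2\pi)^{-1/2}\exp(x-e^{2x}/2)$. Then $\int f=1/2$, and*
$$\int_{\mathbb R}\prod_{k=1}^nf(t_k+\lambda)\,d\lambda=\frac{J(t)}{\sigma}\qquad(t\in V).$$

*Proof.* Restrict the standard Gaussian measure to the positive orthant and take coordinatewise logarithms. The resulting density is $\prod_kf(x_k)$. The substitution $x=t+\lambda\mathbf 1$ has unit Jacobian, and the direction $\psi(t)$ of a Gaussian vector is uniform. ∎

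**Theorem 2** (Asymptotic optimality in fixed dimension). *For every fixed $n\ge2$, as $q\to\infty$,*
$$w_{n,q}\sim\rho_{\rm sph}(n,q^n)\sim(\vartheta\sigma)^{1/(n-1)}q^{-n/(n-1)}.$$
*This asymptotic is attained by sign-symmetric alphabets that contain zero and have at most $q$ elements.*

*Proof.* Corollary 1 gives the lower bound. For the upper bound, fix $0<\varepsilon<1/2$.

*Step 1: Parameters.* Put
$$\delta=\varepsilon^n,\qquad T=\log(1/\delta),\qquad K=\{t\in V:\|t\|_\infty\le T+3\}.$$
Choose an integer $\ell$ such that $\|\xi\|_t\le1/\varepsilon+1$ implies $\|\xi\|_\infty\le\ell$ for every $t\in K$. Then choose $h\in(0,\varepsilon)$ so small that
$$\|\xi\|_{t'}\le(1+\varepsilon)\|\xi\|_t\qquad(t,t'\in K,\ \|t-t'\|_\infty\le2h),\tag{2}$$
$$h\sum_{j\in\mathbb Z}f(hj)\le\frac{1+\varepsilon}2,\qquad h\sum_{j\in\mathbb Z}\prod_kf(t_k+hj)\ge\frac{J(t)}{(1+\varepsilon)\sigma}\quad(t\in K),\tag{3}$$
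$$h^{1/n}\big((T+1)/\varepsilon\big)^\gamma\le\varepsilon.\tag{4}$$
Condition (3) can be met by Lemma 4, since the integrands have uniformly bounded variation.

*Step 2: The pattern.* For a large integer $m$, define $\Lambda>0$ by
$$\Lambda^n=(1+\varepsilon)^3\,h\vartheta\sigma\,(\varepsilon m)^{n-1}.$$
For each $j\in\mathbb Z$, create $\lfloor\Lambda f(hj)\rfloor$ indices of *level* $j$. Number all the indices $1,\dots,Y$ in order of level, and write $j(y)$ for the level of $y$. By (3), $Y\le(1+\varepsilon)\Lambda/(2h)$.

Consider the finitely many $d\in V_{\mathbb Z}$ with $d_1<\dots<d_n$ and $hd\in K$. Let $\mathcal Y_d$ be the set of tuples with $j(y_k)-j(y_1)=d_k$ for all $k$. These sets are disjoint and consist of increasing tuples. For large $m$, (3) gives
$$|\mathcal Y_d|=\sum_j\prod_k\lfloor\Lambda f(hd_k+hj)\rfloor\ge(1+\varepsilon)\,\vartheta J(hd)\,(\varepsilon m)^{n-1}.$$

In the norm $\|\cdot\|_{hd}$, a fundamental cell of $mV_{\mathbb Z}$ has volume $J(hd)m^{n-1}$. By Lemma 1(i), for large $m$ it can be covered by $|\mathcal Y_d|$ balls of radius $1/\varepsilon$. Fix one $m$ that works for all these $d$.

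Round the centers to $V_{\mathbb Z}$ and use them as the values of $\Pi$ on $\mathcal Y_d$. By (1),
$$\Pi(\mathcal Y_d)+mV_{\mathbb Z}\ \text{ has covering radius at most }1/\varepsilon+1\text{ in }\|\cdot\|_{hd}.\tag{5}$$
Define $\Pi$ arbitrarily on the remaining tuples.

*Step 3: The alphabet.* Apply Theorem 1 with $h$ in place of $\varepsilon$. For a large multiple $H$ of $N$, put
$$r=\frac h{\varepsilon H},\qquad X=\frac{(T+1)H}h=\frac{T+1}{\varepsilon r}.$$
Let $A_+$ consist of the following numbers:

(a) $\exp(hj(y)+hb/H)$, for $y\in[Y]$ and $b\in B_y$;

(b) $\exp(hb/H)$, for $b$ in the two sets given by Lemma 2, applied to $E$ with $(\eta,\theta)=(h,1)$ and to $\mathbb Z$ with $(\eta,\theta)=(1,2h)$;

(c) the elements of the set $A'$ from Lemma 3.

Set $A=\{0\}\cup A_+\cup(-A_+)$. Part (a) has size at most
$$(1+\varepsilon)^2\frac{\Lambda}{2h}\Big(\frac Hm\Big)^\gamma=\frac{1+O(\varepsilon)}2(\vartheta\sigma)^{1/n}r^{-\gamma}.$$
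By (4) and the choice of $\delta$, parts (b) and (c) have size $O(\varepsilon r^{-\gamma})$. Hence
$$|A|^n\le(1+O(\varepsilon))\,\vartheta\sigma\,r^{1-n}.\tag{6}$$

*Step 4: Coverage.* By symmetry, it suffices to cover unit vectors with $0\le u_1\le\dots\le u_n$. Part (c) handles $u_1\le\delta$.

Otherwise $u=\psi(t)$ with $0\le t_k\le T$. Put $v_k=\lfloor Ht_k/h\rfloor$. By (1), $\psi(hv/H)$ is within angle $h/H=\varepsilon r$ of $u$. If a difference of two coordinates of $v$ lies in $E\cup[-2H,2H]$, then part (b) represents $\psi(hv/H)$ exactly.

In the remaining case, take $a,d$ from Theorem 1. Then $hd\in K$, and $d$ is strictly increasing because $v_{k+1}-v_k>2H$. By (5), there are $\mathbf y\in\mathcal Y_d$ and $z\in a+\Pi(\mathbf y)+mV_{\mathbb Z}$ with
$$\|z-v\|_{hd}\le1/\varepsilon+1.$$
Thus $\|z-v\|_\infty\le\ell$, and Theorem 1 gives an integer $\lambda$ with $b_k:=z_k+\lambda-Hd_k\in B_{y_k}$ for all $k$. The corresponding symbols are
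$$\exp(hj(y_k)+hb_k/H)=\exp(hj(y_1)+h\lambda/H)\,\exp(hz_k/H).$$
Therefore $\psi(hz/H)\in\mathcal P_n(A)$.

For $H\ge\ell$, the segment from $hv/H$ to $hz/H$ stays within $2h$ of $hd$ in the maximum norm. By (2), its image on the sphere has length at most
$$(1+\varepsilon)(1/\varepsilon+1)h/H=(1+\varepsilon)^2r.$$
Consequently $F_n(A)\le(1+O(\varepsilon))r$.

Consecutive admissible values of $r$ have ratio tending to one, and adding symbols cannot increase $F_n$. Together with (6), this gives
$$\limsup_{q\to\infty}q^nw_{n,q}^{\,n-1}\le(1+O(\varepsilon))\vartheta\sigma.$$
Let $\varepsilon\to0$. ∎

**Remark 1** (Dimensions two and three). For $n=2$ we have $\vartheta=1/2$. For $n=3$, Kershner's theorem [2] that the hexagonal covering of the plane is thinnest gives $\vartheta=2/\sqrt{27}$. Thus
$$w_{2,q}\sim\frac{\pi}{q^2},\qquad w_{3,q}\sim\Big(\frac{8\pi}{\sqrt{27}}\Big)^{1/2}q^{-3/2}.$$

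**Remark 2** (Storage consequence). Let $q(r)$ be the least alphabet size achieving error $r$, and let $M(r)$ be the least size of a spherical code that does so. Theorem 2 gives
$$n\log_2q(r)-\log_2M(r)\to0\qquad(r\to0).$$
The product structure therefore costs $o(1)$ bits for the entire vector.

## VII. Rigidity of optimal alphabets

The Gaussian density was used above as a convenient choice. The following result implies that it is forced when $n\ge3$.

**Theorem 3** (Letac [14]). *Let $n\ge3$, and let $X_1,\dots,X_n$ be independent real random variables that are almost surely nonzero. If $X/\|X\|_2$ is uniform on $\mathbb S^{n-1}$, then each $X_k$ is normally distributed.*

**Theorem 4** (Optimal alphabets are Gaussian). *Fix $n\ge3$. Suppose that $|A_q|=q$ and $F_n(A_q)/w_{n,q}\to1$ as $q\to\infty$. Then there are $s_q>0$ such that the uniform distribution on $s_qA_q$ converges weakly to the standard normal distribution.*

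*Proof.* Let $X_1,\dots,X_n$ be independent and uniform on $A_q\setminus\{0\}$. Only $O(q^{n-1})$ vectors in $A_q^n$ have a zero coordinate. Lemma 1(ii) and Theorem 2 therefore give
$$\liminf_{q\to\infty}\Pr(X/\|X\|_2\in O)\ge|O|/\sigma$$
for every open set $O$. Hence the direction of $X$ converges weakly to the uniform distribution. In particular, the laws of $\log|X_1/X_2|$ are tight.

Rescale $A_q$ so that $1$ is a median of $|X_1|$. Independence gives, for $a>0$,
$$\Pr\big(\big|\log|X_1|\big|>a\big)\le2\Pr\big(\big|\log|X_1/X_2|\big|>a\big).$$
The laws of $X_1$ are thus tight on $\mathbb R\setminus\{0\}$.

Every subsequential limit satisfies the hypothesis of Theorem 3, and so is normal. It is centered because its two signs are equally likely. The median of its absolute value is $1$, which fixes its variance. The limit is therefore unique, and one further constant rescaling proves the claim. ∎

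**Remark 3** (The plane is exceptional). Theorem 4 fails for $n=2$. Replacing every nonzero element of a sign-symmetric alphabet by its reciprocal leaves $\mathcal P_2(A)$ unchanged, but the reciprocal of a normal variable is not normal.

**Remark 4** (Standard formats). In each $b$-bit standard format considered in [1], distinct nonzero magnitudes have ratio at least $1+2/q$, where $q=2^b$. The direction of $(1,1+1/q,0,\dots,0)$ is then at angle $\Omega(1/q)$ from every codeword. In fixed dimension, these formats miss the optimum by a factor $\Omega(2^{b/(n-1)})$.

## VIII. Conclusion

In every fixed dimension, a single scalar alphabet can cover directions asymptotically as well as an unconstrained code. The planar separation of [1] therefore cannot be strengthened to a constant factor. In no dimension does a multiplicative gap persist for all alphabet sizes. From dimension three onward, attaining the optimum determines the limiting distribution of the symbols.

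The construction needs very large alphabets, and no rate of convergence is claimed. In particular, it makes no prediction for four-bit formats. Determining that rate remains open.

## Appendix A. Covering the exceptional directions

Both proofs divide the choice of a common scale among the $n$ coordinates, much as in the universal tuples of [5].

***Proof of Lemma 2.*** After permuting and translating the coordinates, we may assume that $v_1=0$, $v_2\in E\cap[-\theta X,\theta X]$ and $|v_k|\le X$ for all $k$. Let $N$ be a period of $E$, and put
$$Z=(\eta\theta)^{1/n}X^\gamma,\qquad P_1=\frac{\theta X}{NZ},\qquad P_2=\frac{\eta\theta X}Z,\qquad P_k=\frac XZ\quad(k\ge3).$$
Then $N\prod_kP_k=\theta X$, and each $P_k$ tends to infinity with $X$. Choose distinct primes $p_k\in[P_k/2,P_k]$ that do not divide $N$.

By the Chinese remainder theorem, some integer $\lambda\in[0,\theta X]$ satisfies $N\mid\lambda$ and $p_k\mid v_k+\lambda$ for all $k$. It follows that:

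- $v_1+\lambda$ is a multiple of $Np_1$ in $[0,\theta X]$;
- $v_2+\lambda$ is a multiple of $p_2$ in $E\cap[-\theta X,2\theta X]$;
- for $k\ge3$, $v_k+\lambda$ is a multiple of $p_k$ in $[-X,2X]$.

For large $X$, each of these sets has $O(Z)$ elements. Let $B$ be their union. ∎

***Proof of Lemma 3.*** Order the coordinates so that $u_1\le\delta$ and $u_n\ge n^{-1/2}$. Put $Z=\delta^{1/n}r^{-\gamma}$, and
$$\beta_0=1,\qquad\beta_k=(rZ)^k/\delta\quad(1\le k<n),\qquad\beta_n=0.$$
Then $\beta_{n-1}=1/Z$. Since $rZ=(\delta r)^{1/n}$, we have $\beta_k\le\beta_{k-1}/2$ for small $r$.

Successively choose $\lambda_k\in[0,\beta_{k-1})$ so that $\log u_k+\lambda_1+\dots+\lambda_k\in\beta_{k-1}\mathbb Z$. If $u_k=0$, take $\lambda_k=0$. Let $\lambda=\sum_k\lambda_k\in[0,2]$ and $x=e^\lambda u$. Each nonzero coordinate satisfies
$$\log x_k\in\beta_{k-1}\mathbb Z+[0,2\beta_k].$$

Round every $x_k$ down to a multiple of $r'=r/(2\sqrt n)$. Since $\|x\|_2\ge1$, the direction changes by at most $\arcsin(r/2)\le r$. It remains to count the possible rounded values.

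For $k=n$ we have $x_n\in[n^{-1/2},e^2]$, so there are $O(1/\beta_{n-1})=O(Z)$ values.

For $k<n$, the possible values $x_k\ge r'$ lie in $O(\log(1/r)/\beta_{k-1})=o(Z)$ intervals. Summing a geometric series bounds their total length by $O(\beta_k/\beta_{k-1})$. For $k=1$ there is a further factor $\delta$, since $x_1\le e^2\delta$. In every case the total length is $O(rZ)$, so there are $O(Z)$ rounded values. ∎

## Appendix B. Coordinating residue classes

This appendix builds the finite structure behind Theorem 1. Its purpose is to let $n$ residue classes agree on the whole tuple $\mathbf y$, so that each can act on its own coordinate of $\Pi(\mathbf y)$.

We start with a variant of the Singer construction in [4], [5]. Using codimension two allows the moduli to be chosen pairwise coprime.

**Lemma B1** (Singer sets with coprime moduli). *Let $k\ge2$, $N_0\ge1$ and $\eta>0$. There are arbitrarily large $M$ coprime to $N_0$, and sets $S\subset\mathbb Z_M$, such that*
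$$S^k+\mathbb Z\mathbf 1=\mathbb Z_M^k,\qquad|S|^k\le(1+\eta)M^{k-1}.$$

*Proof.* Take a large prime $p\equiv-1\pmod{N_0}$. The group $\mathbb F_{p^{2k+1}}^*/\mathbb F_p^*$ is cyclic of order
$$M=1+p+\dots+p^{2k}\equiv1\pmod{N_0}.$$
Let $S$ consist of the points of an $\mathbb F_p$-subspace $W$ of codimension two. Then $|S|^k\sim p^{2k(k-1)}\sim M^{k-1}$.

Given nonzero $x_1,\dots,x_k$, the conditions $\lambda x_i\in W$ are $2k$ linear equations in $2k+1$ unknowns. They have a nonzero solution $\lambda$. ∎

The next lemma detects disagreement between two coordinates using only their difference.

**Lemma B2** (Consistency test). *Let $\mathcal X,\mathcal X'$ be disjoint finite sets, let $N_0\ge1$, and let $\eta>0$. There are*

- *a modulus $M$ coprime to $N_0$,*
- *sets $D_x\subset\mathbb Z_M$, for $x\in\mathcal X\cup\mathcal X'$, of common size $\Delta$ with $M\le\Delta^2\le(1+\eta)M$, and*
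- *a set $G=-G\subset\mathbb Z_M$ with $|G|\ge(1-\eta)M$,*

*such that the following hold whenever $x,\tilde x$ lie in one of $\mathcal X,\mathcal X'$ and $x',\tilde x'$ lie in the other.*

(i) *$D_x-D_{x'}=\mathbb Z_M$.*

(ii) *Let $\alpha\in D_x$, $\beta\in D_{x'}$, $\tilde\alpha\in D_{\tilde x}$ and $\tilde\beta\in D_{\tilde x'}$. If*
$$\alpha-\beta=\tilde\alpha-\tilde\beta\in G\qquad\text{and}\qquad\alpha-\tilde\beta\in G,$$
*then $(x,x',\alpha,\beta)=(\tilde x,\tilde x',\tilde\alpha,\tilde\beta)$.*

*Proof.* Fix a small $\theta>0$. With $k=2$, small error and a large modulus $M'$, a set from Lemma B1 satisfies
$$|S+S|\le|S|(|S|+1)/2\le2M'/3.$$
Choose $t$ with $(2/3)^t\le\theta$. Take the product of $t$ such sets, with pairwise coprime moduli that are coprime to $N_0$ and with sufficiently small errors. This gives $D\subset\mathbb Z_M$ with
$$D-D=\mathbb Z_M,\qquad|D|^2\le(1+\theta)M,\qquad|D+D|\le\theta M.$$
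Let $D_x=D+z_x$, where the $z_x$ are independent and uniform in $\mathbb Z_M$. Then (i) holds.

Put $s=|\mathcal X\cup\mathcal X'|$. Form $G$ by deleting two kinds of residues, together with their negatives.

First, delete the residues with more than one representation in some $D_x-D_{x'}$. There are at most $s^2\theta M$ of them.

Second, for each $(x,x')\ne(\tilde x,\tilde x')$, delete every $\alpha-\tilde\beta$ with
$$\alpha\in D_x,\qquad\tilde\beta\in D_{\tilde x'},\qquad\alpha+\tilde\beta\in D_{\tilde x}+D_{x'}.$$
The shift $z_x+z_{\tilde x'}-z_{\tilde x}-z_{x'}$ is uniform. The expected number of residues of the second kind is therefore at most $s^4\theta|D|^2$. For small $\theta$, some choice of shifts leaves $|G|\ge(1-\eta)M$.

In (ii) we have $\alpha+\tilde\beta=\tilde\alpha+\beta$. The second deletion forces $(x,x')=(\tilde x,\tilde x')$. The first then forces $(\alpha,\beta)=(\tilde\alpha,\tilde\beta)$. ∎

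**Definition B1** (Channel system). A *channel system modulo $N$* consists of finite sets of *classes* and *channels*, with the following data.

- Each class $c$ has an index $y(c)\in[Y]$, a residue $\operatorname{res}(c)\in\mathbb Z_N$ and a weight $\nu(c)>0$.
- In each channel $\kappa$, a class has at most one *role* $k\in[n]$.
- If $c$ has a role in $\kappa$, it also has an increasing tuple $\mathbf y(c,\kappa)$ and a closed arc $I(c,\kappa)\subset\mathbb T$. The length of this arc is the reciprocal of a positive integer.

A tuple $(c_1,\dots,c_n)$ is a *team for $\kappa$* if each $c_k$ has role $k$ in $\kappa$, and in every other channel the roles held by these classes are distinct and do not exhaust $[n]$.

**Lemma B3** (Existence of channel systems). *Given $Y,m,\ell,\varepsilon$, there are a multiple $N$ of $m$, an $N$-periodic set $E$ of density at most $\varepsilon$, and a channel system modulo $N$ with the following properties.*

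(i) *For each $y\in[Y]$, $\ \sum_{y(c)=y}\nu(c)\le(1+\varepsilon)N^\gamma$.*

(ii) *For every $v\in\mathbb Z^n$ avoiding $E$, there is a channel $\kappa$ such that the following holds. For every $z\in\mathbb Z^n$ with $\|z-v\|_\infty\le\ell$, every increasing $\mathbf y$ and every $\xi\in\mathbb T^n$, some team for $\kappa$ satisfies*
$$y(c_k)=y_k,\qquad\mathbf y(c_k,\kappa)=\mathbf y,\qquad\xi_k\in I(c_k,\kappa)\qquad(k\in[n]),\tag{7}$$
$$\operatorname{res}(c_1)-z_1\equiv\dots\equiv\operatorname{res}(c_n)-z_n\pmod N,\tag{8}$$
$$\prod_k|I(c_k,\kappa)|\le\prod_k\nu(c_k).\tag{9}$$

*Proof.* Let $\eta>0$ be sufficiently small in terms of $\varepsilon$ and $\ell$. Write $\|\cdot\|_{\mathbb T}$ for the distance to the nearest integer.

*Step 1: Controlling carries.* Put $L_0=\lceil1/\eta\rceil$ and $U=L_0^{n-1}$. Let $L\ge UL_0/\eta$ be a multiple of $mL_0$. For $u\in[U]$ and $b\in\mathbb Z$, write
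$$\langle b\rangle_u:=\lfloor ub/L\rfloor.$$

For $z\in\mathbb Z^n$, let $\bar z_k$ be $z_k-z_1$ rounded down to a multiple of $L_0$. The *type* of $z$ is the least $u\in[U]$ with $\|u\bar z_k/L\|_{\mathbb T}\le\eta$ for all $k$. It exists by Dirichlet's simultaneous approximation theorem, and it depends only on the differences $z_k-z_1$ modulo $L$. For this $u$, let $e_k(z)$ be the integer nearest to $u\bar z_k/L$. Then
$$|u(z_k-z_1)/L-e_k(z)|\le2\eta.$$

Call $s\in\mathbb Z_L$ *$u$-safe* if $\|us/L\|_{\mathbb T}>2\eta$. At most $4\eta L+u\le5\eta L$ residues are not $u$-safe. If $z$ has type $u$, $b\in z+\mathbb Z\mathbf 1$, and $b_1$ is $u$-safe, then
$$\langle b_k\rangle_u=\langle b_1\rangle_u+e_k(z)\qquad(k\in[n]).\tag{10}$$

*Step 2: Moduli and digits.* The moduli chosen in this step are pairwise coprime and coprime to $U!$.

For each $u\in[U]$, apply Lemma B1 with $k=n$ to obtain $S_u\subset\mathbb Z_{M_u}$. We may arrange that
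$$\sum_u\frac1{M_u}\le\eta,\qquad\prod_u|S_u|^n\le(1+\eta)\prod_uM_u^{n-1}.$$
A *state* $x$ consists of an index in $[Y]$, a residue in $\mathbb Z_L$, and one element of each $S_u$, called its *$u$-color*.

A *link of type $u$* is a pair $\pi=(u,\{i,i'\})$ with distinct $i,i'\in S_u$. A state *meets* $\pi$ if its $u$-color is $i$ or $i'$. For each link, apply Lemma B2 to the states of these two colors. This gives $M_\pi$, $D_{\pi,x}$, $\Delta_\pi$ and $G_\pi$. We may arrange that
$$\sum_\pi\Big(1-\frac{|G_\pi|}{M_\pi}\Big)\le\eta,\qquad\prod_\pi\frac{\Delta_\pi^2}{M_\pi}\le1+\eta.$$
Put $M_*=\prod_\pi M_\pi$ and $N=LM_*\prod_uM_u$.

Say that $M_u$, and each $M_\pi$ with $\pi$ of type $u$, is a modulus of type $u$. The *digit* of an integer $b$ at a modulus $M$ of type $u$ is $\langle b\rangle_u\bmod M$. Since $\langle b+Lj\rangle_u=\langle b\rangle_u+uj$, the Chinese remainder theorem gives two facts.

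- A residue modulo $N$ corresponds bijectively to its residue modulo $L$ together with all its digits.
- Adding a multiple of $L\mathbf 1$ to a vector shifts its $n$ digits at each modulus by a common amount. These amounts can be prescribed independently for the different moduli.

Call a residue *forbidden* at $M_u$ if it is zero, and *forbidden* at $M_\pi$ if it lies outside $G_\pi$. Let $E_0$ be the set of integers $g$ for which $\langle g\rangle_u$ or $\langle g\rangle_u+1$ is forbidden at some modulus of type $u$, for some $u$. This set is $N$-periodic and has density at most $4\eta$. Since $\langle b\rangle_u-\langle b'\rangle_u\in\langle b-b'\rangle_u+\{0,1\}$,
$$b-b'\notin E_0\ \Longrightarrow\ \text{no digit difference of $b$ and $b'$ is forbidden.}\tag{11}$$
Let $E$ be the set of integers within distance $2\ell$ of $E_0\cup L_0\mathbb Z$. Its density is at most $5\eta(4\ell+1)\le\varepsilon$.

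*Step 3: Classes and weights.* A class is a pair $c=(x,b)$, where $x$ is a state and $b\in\mathbb Z_N$ satisfies three conditions:

- $b$ reduces to the residue of $x$ modulo $L$;
- the digit of $b$ at each $M_u$ is the $u$-color of $x$;
- the digit of $b$ at $M_\pi$ lies in $D_{\pi,x}$ whenever $x$ meets $\pi$.

Its index is that of $x$, and $\operatorname{res}(c)=b$. If $C_x$ is the number of classes with state $x$, define
$$\nu(c)=\frac{\nu_0}{C_x},\qquad\nu_0^n=\frac{(1+\eta)M_*^{n-1}}{(1-5\eta)L}.$$
The classes of a given index have total weight $\nu_0L\prod_u|S_u|$. The $n$th power of this total is at most $(1+\eta)^2N^{n-1}/(1-5\eta)$. This proves (i).

*Step 4: Channels and roles.* The type of a tuple of states $\mathbf x=(x_1,\dots,x_n)$ is the type $u$ of its vector of residues. Call $\mathbf x$ *valid* if its indices are increasing, its first residue is $u$-safe, and its $u'$-colors are pairwise distinct for every $u'\in[U]$.

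A channel $\kappa$ consists of a type $u$, distinct colors $i_1,\dots,i_n\in S_u$, and residues
$$g_{kl}=-g_{lk}\in G_{\pi_{kl}}\quad(k\ne l),\qquad\text{where }\pi_{kl}=(u,\{i_k,i_l\}).$$
A class $(x,b)$ has role $k$ in $\kappa$ if there is a valid tuple $\mathbf x$ of type $u$, with $u$-colors $i_1,\dots,i_n$, such that $x_k=x$ and
$$\langle b\rangle_u-g_{kl}\in D_{\pi_{kl},x_l}\qquad(l\ne k).\tag{12}$$
The role is determined by the $u$-color of $x$.

The tuple $\mathbf x$ is also unique. Indeed, Lemma B2(ii), with $\alpha=\tilde\alpha=\langle b\rangle_u$ and $\beta=\tilde\beta=\alpha-g_{kl}$, shows that (12) determines $x_l$. Call $\mathbf x$ the *view* of the class in $\kappa$, and let $\mathbf y(c,\kappa)$ be its tuple of indices.

*Step 5: Arcs.* Each link is met by at most two states of a valid tuple. Consider a class with role $k$ and view $\mathbf x$. Its *label* is the list of its digits at the links met by $x_k$ and by no other state of $\mathbf x$. When $k=1$, the label also includes its digits at the links met by no state of $\mathbf x$. Let $\Gamma_k(\mathbf x)$ be the number of possible labels.

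For $k\ge2$, divide $\mathbb T$ into $\Gamma_k(\mathbf x)$ equal arcs, indexed by the labels. For $k=1$, first divide $\mathbb T$ into equal arcs indexed by the $u$-safe residues, in an order depending only on $u$. Then divide the arc of the residue of $x_1$ into $\Gamma_1(\mathbf x)$ equal arcs, indexed by the labels. In both cases, $I(c,\kappa)$ is the arc of the label of $c$.

A link met by $j=0,1,2$ states of $\mathbf x$ contributes $\Delta_\pi^jM_\pi^{n-j}$ to $\prod_kC_{x_k}$. It contributes $M_\pi$, $\Delta_\pi$ or $1$, respectively, to $\prod_k\Gamma_k(\mathbf x)$. Hence
$$\prod_kC_{x_k}\le(1+\eta)M_*^{n-1}\prod_k\Gamma_k(\mathbf x).$$
Any classes with roles $1,\dots,n$ and common view $\mathbf x$ therefore satisfy (9), because
$$\prod_k\nu(c_k)\ge\frac1{(1-5\eta)L\prod_k\Gamma_k(\mathbf x)}\ge\prod_k|I(c_k,\kappa)|.$$

*Step 6: Selecting the classes.* Let $v$ avoid $E$. Let $u$ be its type, and put $e_k=e_k(v)$. By the choice of $S_u$, there is a $\lambda$ with $i_k:=e_k+\lambda\in S_u$ for all $k$.

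Apply (10) and (11) to a translate of $v$ whose first coordinate is $u$-safe. They show that the $i_k$ are distinct, and that $g_{kl}:=e_k-e_l$ lies in $G_{\pi_{kl}}$. These data define the channel $\kappa$.

Now fix $z$, $\mathbf y$ and $\xi$ as in (ii). By the definition of $E$, the vector $z$ avoids $E_0$, and $\bar z=\bar v$. So $z$ has type $u$ and $e_k(z)=e_k$. We choose $b\in z+\mathbb Z\mathbf 1$ in stages, using the independence of the digit shifts from Step 2.

1. Let $b_1\bmod L$ be a $u$-safe residue whose arc contains $\xi_1$.
2. Shift the digits at $M_u$ to $i_1,\dots,i_n$, which is possible by (10). At every other $M_{u'}$, shift all $n$ digits into $S_{u'}$. They are distinct by (11). With the indices $\mathbf y$, these residues and colors form a valid tuple $\mathbf x$ of type $u$.
3. At a link met by two states $x_k,x_l$, use Lemma B2(i) to shift their digits into $D_{\pi,x_k}$ and $D_{\pi,x_l}$.
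4. At a link met only by $x_k$, the $k$th digit can be made any element of $D_{\pi,x_k}$. At a link met by no state, the first digit can be made arbitrary. Use these choices to give each position $k$ a label whose arc contains $\xi_k$.

Put $c_k=(x_k,b_k\bmod N)$. By (10), $\langle b_k\rangle_u-g_{kl}\equiv\langle b_l\rangle_u$ modulo $M_{\pi_{kl}}$. So (12) holds, and $c_k$ has role $k$ in $\kappa$ with view $\mathbf x$. This gives (7), (8) and (9).

*Step 7: The classes form a team.* Their colors of every type are distinct, so no two of them share a role in any channel.

Suppose that they fill all the roles of a channel $\kappa'$, which has type $u'$ and residues $g'_{kl}$. Let $c_{\varphi(k)}$ have role $k$ in $\kappa'$, with view $\mathbf x^{(k)}$. For $k\ne l$, work at the link $\pi$ joining the $k$th and $l$th colors of $\kappa'$, and set
$$\alpha=\langle b_{\varphi(k)}\rangle_{u'},\qquad\beta=\alpha-g'_{kl},\qquad\tilde\beta=\langle b_{\varphi(l)}\rangle_{u'},\qquad\tilde\alpha=\tilde\beta+g'_{kl}.$$
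By (12) and the definition of a class,
$$\alpha\in D_{\pi,x^{(k)}_k},\qquad\beta\in D_{\pi,x^{(k)}_l},\qquad\tilde\alpha\in D_{\pi,x^{(l)}_k},\qquad\tilde\beta\in D_{\pi,x^{(l)}_l}.$$
Moreover, $\alpha-\beta=\tilde\alpha-\tilde\beta=g'_{kl}\in G_\pi$, and $\alpha-\tilde\beta\in G_\pi$ by (11). Lemma B2(ii) gives
$$x^{(k)}_l=x^{(l)}_l=x_{\varphi(l)},\qquad g'_{kl}=\alpha-\tilde\beta.$$

Thus every view equals $(x_{\varphi(1)},\dots,x_{\varphi(n)})$. Views have increasing indices, so $\varphi$ is the identity. The type and colors of $\kappa'$ are then those of $\mathbf x$, and $g'_{kl}=g_{kl}$ by (10). Hence $\kappa'=\kappa$. ∎

## Appendix C. Prescribing the local pattern of a product code

It remains to turn each class into a sparse set of integers. We use the following observation about mixed-radix expansions.

**Lemma C1** (Hitting a box). *Let $Q_1,\dots,Q_D$ be positive integers, and put $\alpha_i=1/(Q_1\cdots Q_i)$. For any closed arcs $I_i\subset\mathbb T$ of lengths $1/Q_i$, some integer $0\le s<Q_1\cdots Q_D$ satisfies $s\alpha_i\in I_i$ for all $i$.*

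*Proof.* Write $s=\sum_is_iQ_1\cdots Q_{i-1}$ with $0\le s_i<Q_i$. Modulo one, $s\alpha_i$ depends only on $s_1,\dots,s_i$. As $s_i$ varies, it runs through $Q_i$ equally spaced points. Choose $s_1,s_2,\dots$ in turn. ∎

***Proof of Theorem 1.*** It suffices to prove the size bound with $1+O(\varepsilon)$ in place of $1+\varepsilon$, for $\varepsilon<1$. Take $N$, $E$ and the channel system from Lemma B3. Fix an integer $R\ge1/\varepsilon$, and put $\mathcal I=[-1/R,1+2/R]$.

*Step 1: Windows.* Give each channel its own torus $\mathbb T^{2n}$. Role $k$ *owns* coordinates $k$ and $n+k$.

Let $Q$ be a large integer. A class $c$ with role $k$ in $\kappa$ receives a *core arc* in each coordinate of that torus. Its *window* is the core arc extended on both sides by a margin, as follows.

| Coordinate | Core arc | Margin |
|---|---|---|
| $k$, if $k=1$ | $[0,1/R]$ | $2n/Q$ |
| $k$, if $k\ge2$ | $\Pi(\mathbf y(c,\kappa))_k/m+[0,1/m]$ | $2n/Q$ |
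| $n+k$ | $I(c,\kappa)$ | $2n/Q$ |
| all others | $[0,1/Q]$ | $1/Q^2$ |

Let $\operatorname{vol}(c)$ be the product of the lengths of all core arcs of $c$, over all channels in which it has a role. Fix $Q$ so large that, for every class, the corresponding product of window lengths is at most $(1+\varepsilon)\operatorname{vol}(c)$.

Choose algebraically independent real numbers $\mu_c$ such that
$$\frac{\mu_c^*}{1+\varepsilon}<\mu_c<\mu_c^*,\qquad\mu_c^*:=\Big(\frac{m^{n-1}}N\Big)^{1/n}\frac{\operatorname{vol}(c)}{\nu(c)}.\tag{13}$$
For a team $\mathbf c$, put $\tau_{\mathbf c}=N\prod_k\mu_{c_k}$. A team is determined by its underlying set of classes. Hence $1$ and the numbers $\tau_{\mathbf c}$ are linearly independent over $\mathbb Q$.

*Step 2: Frequencies.* Let $\mathbf e_1,\dots,\mathbf e_{2n}$ be the standard basis of $\mathbb R^{2n}$. Put $\zeta_k=\mathbf e_k$ for $2\le k\le n$, and $\zeta_1=-\zeta_2-\dots-\zeta_n$. For each channel we will choose vectors $\omega_{\kappa,k}\in\mathbb Z^{2n}$ with $\sum_k\omega_{\kappa,k}=\mathbf e_1$. They define the *phases*
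$$\Theta_{\kappa,k}(b)=\frac bH\,\omega_{\kappa,k}+\frac bm\,\zeta_k\in\mathbb T^{2n}.$$
Since $m\mid N$, the second term is constant on each residue class modulo $N$.

For a class $c$, let $W_c$ be the set of $t\in\mathcal I$ such that
$$t\,\omega_{\kappa,k}+\operatorname{res}(c)\,\zeta_k/m$$
lies in the windows of $c$ whenever $c$ has role $k$ in $\kappa$. This is a finite union of intervals, and it does not depend on $H$.

For a team $\mathbf c$ for $\kappa$, list the windows of its members in all channels, omitting the $2n$ owned windows in $\kappa$. Each listed window is identified by a triple (channel, role, coordinate), and thus corresponds to one entry of $\omega$.

By Definition B1, these entries are distinct. For each channel and coordinate, at least one role is absent from the list. In $\kappa$ this is the owner, and in any other channel it is a vacant role.

Let $\omega^{\mathbf c}$ be the vector of listed entries. Let $1/Q_1,\dots,1/Q_D$ be the listed core lengths, put $Q_{\mathbf c}=Q_1\cdots Q_D$, and let $\alpha^{\mathbf c}$ be the vector from Lemma C1.

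We claim that $\omega$ can be chosen so that, for all teams and all classes,
$$\tau_{\mathbf c}\,\omega^{\mathbf c}\ \text{ is within }\frac1{2Q^2Q_{\mathbf c}}\text{ of }\alpha^{\mathbf c}\text{ in each coordinate, modulo one,}\tag{14}$$
$$|W_c|\le(1+\varepsilon)^2\,|\mathcal I|\operatorname{vol}(c).\tag{15}$$

To prove this, choose the entries of $\omega_{\kappa,k}$ for $k\ge2$ independently and uniformly from $[Z]$, and let $Z\to\infty$. Call these the free entries. They determine each $\omega_{\kappa,1}$.

Because a role is absent for each channel and coordinate, every nontrivial integer combination of the entries of $\omega^{\mathbf c}$ is a nonconstant affine function of the free entries, with integer coefficients. Now consider a nontrivial integer combination of the coordinates of $(\tau_{\mathbf c}\omega^{\mathbf c})_{\mathbf c}$. By the linear independence in Step 1, it gives some free entry an irrational coefficient. The expectation of the associated character therefore tends to zero.

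By Weyl's criterion, $(\tau_{\mathbf c}\omega^{\mathbf c})_{\mathbf c}$ becomes uniform on the product torus. So the probability that (14) holds for all teams tends to a positive limit.

For (15), let $\omega^c$ collect the entries used by a class $c$. This class has at most one role per channel. The same argument shows that $(t\omega^c,t'\omega^c)$ becomes uniform whenever $1,t,t'$ are rationally independent, which holds for almost every $(t,t')$.

By dominated convergence, the mean of $|W_c|$ tends to $|\mathcal I|$ times the product of the window lengths, and its variance tends to zero. So (15) holds for all classes with probability tending to one. This proves the claim, and we fix such an $\omega$.

*Step 3: The sets and their sizes.* From now on only $H$ varies, through multiples of $N$. By the prime number theorem, there are distinct primes $p_c\sim\mu_cH^{1/n}$. For large $H$, none divides $N$. Define
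$$B(c)=\{b\in\mathbb Z:\ b\equiv\operatorname{res}(c)\ (\mathrm{mod}\ N),\ \ p_c\mid b,\ \ b/H\in W_c\},\qquad B_y=\bigcup_{y(c)=y}B(c).$$
The two congruences define a progression of difference $Np_c=o(H)$. Hence (13) and (15) give, for large $H$,
$$|B(c)|=(|W_c|+o(1))\frac H{Np_c}\le(1+O(\varepsilon))\,\nu(c)\Big(\frac H{mN}\Big)^\gamma.$$
Lemma B3(i) now gives $|B_y|\le(1+O(\varepsilon))(H/m)^\gamma$.

*Step 4: The common translation.* Let $v\in V_{\mathbb Z}$ avoid $E$, and let $\kappa$ be its channel from Lemma B3(ii). All error terms below are uniform in $v$. Put
$$\Psi=\frac1H\sum_kv_k\,\omega_{\kappa,k}\in\mathbb T^{2n}.$$
Make the following choices, all of which depend only on $v$.

- Choose an integer $\lambda_0\in[0,H)$ with $\|\Psi_1+\lambda_0/H\|_{\mathbb T}\le1/H$.
- Put $d_k=\lfloor(v_k+\lambda_0)/H\rfloor$. Then $d\in V_{\mathbb Z}$ and $\|d-v/H\|_\infty\le1$.
- Choose $a\in V_{\mathbb Z}$ with $\Psi_k+a_k/m\in[0,1/m]$ modulo one, for $2\le k\le n$.
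- Put $\xi_k=\Psi_{n+k}$ for $k\in[n]$.

Now let $\mathbf y$ be increasing, and let $z\in a+\Pi(\mathbf y)+mV_{\mathbb Z}$ satisfy $\|z-v\|_\infty\le\ell$. Take the team $\mathbf c$ that Lemma B3(ii) provides for $z,\mathbf y,\xi$. For integers $\lambda\in[\lambda_0,\lambda_0+H/R]$, put
$$b_k=z_k+\lambda-Hd_k.$$
For large $H$, we have $b_k/H\in\mathcal I$. We must find one such $\lambda$ with $b_k\in B(c_k)$ for every $k$.

Since $m\mid H$, the phases are $H$-periodic. Summing them gives
$$\sum_k\Theta_{\kappa,k}(b_k)=\Psi+\Big(\frac\lambda H,\frac{z_2}m,\dots,\frac{z_n}m,0,\dots,0\Big)+o(1).$$
By the choices above and (7), each coordinate of this sum is within $o(1)$ of its owner's core arc.

Suppose that the $n-1$ phases of the other roles lie in their windows in that coordinate. Each is then within $2/Q$ of zero. The owner's phase is therefore within $2(n-1)/Q+o(1)$ of its core arc, and so lies in its window.

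Thus the $2n$ omitted window conditions follow from the listed ones. It remains to satisfy the congruences and the listed window conditions.

*Step 5: Finding the scale.* By (8) and the Chinese remainder theorem, the congruences hold for all $\lambda$ in a progression of difference
$$P=N\prod_kp_{c_k},\qquad P/H\to\tau_{\mathbf c}.$$
The omitted core arcs have lengths with product $R^{-1}m^{1-n}\prod_k|I(c_k,\kappa)|$. Therefore
$$Q_{\mathbf c}=\frac{\prod_k|I(c_k,\kappa)|}{R\,m^{n-1}\prod_k\operatorname{vol}(c_k)}.$$
By (13) and (9),
$$Q_{\mathbf c}\,\tau_{\mathbf c}<\frac1R\prod_k\frac{|I(c_k,\kappa)|}{\nu(c_k)}\le\frac1R.$$
For large $H$, the interval $[\lambda_0,\lambda_0+H/R]$ thus contains $Q_{\mathbf c}$ consecutive terms of the progression.

Since $m\mid P$, passing from one term to the next changes the vector of listed phases by $(P/H)\,\omega^{\mathbf c}$. By (14), for large $H$ this step is within $1/(Q^2Q_{\mathbf c})$ of $\alpha^{\mathbf c}$ in each coordinate.

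If the step were exactly $\alpha^{\mathbf c}$, Lemma C1 would give one of these $Q_{\mathbf c}$ terms at which every listed phase lies in its core arc. At that term the accumulated error is less than $1/Q^2$, which is within every margin. Hence $b_k\in B(c_k)\subset B_{y_k}$ for all $k$.

There are finitely many teams, so one threshold for $H$ suffices for all $v$, $\mathbf y$ and $z$. This proves the theorem. ∎
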